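\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsfonts}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ST}{\widehat{S}_{(K)}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\trace}{\mathrm{trace}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\begin{document}
\title[A short proof of the spectral leakage estimate]{A short proof of the spectral leakage estimate for Thomson's multitaper estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bias of Thomson's multitaper estimator, with $N$ observations and bandwidth $W$, is governed by its \emph{spectral window}: the mean of the squared moduli of the first $K=\lfloor 2NW\rfloor$ Slepian functions. Abreu and Romero proved that this window lies within $O(\log N/K)$ of the ideal band-pass kernel in $L^1$. We give a short, self-contained proof, with the explicit bound $(3+\frac12\log K)/K$. The idea is that \emph{the first $K$ Slepian tapers leak no more energy than $K$ orthogonal pure frequencies}, and the leakage of a pure frequency is bounded by integrating $1/\sin^2$. No trace or Hilbert--Schmidt estimate is used, and no bound on individual eigenvalues.
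\end{abstract}

\maketitle

\section{Introduction}

Consider a real, zero-mean, stationary Gaussian process $x(t)$, $t\in\mathbb{Z}$, whose \emph{spectrum} $S$ is a $1$-periodic function, integrable on $I=[-1/2,1/2]$. One wishes to estimate $S$ from the samples $x(0),\ldots,x(N-1)$. Each unit vector $u\in\mathbb{C}^N$, called a \emph{taper}, provides an estimator
\begin{equation*}
\widehat{S}_u(\xi)=\abs{\sum_{t=0}^{N-1}x(t)u_te^{-2\pi i\xi t}}^2,
\end{equation*}
the constant taper giving the \emph{periodogram}. Its mean is a blurred version of the spectrum:
\begin{equation*}
\mathbb{E}\{\widehat{S}_u\}=S*\abs{\F u}^2,
\qquad
\F u(\xi):=\sum_{t=0}^{N-1}u_te^{-2\pi i\xi t}.
\end{equation*}
Once a band $[-W,W]$ of acceptable blurring is fixed, the energy of $\F u$ outside that band is called \emph{spectral leakage}.

Thomson's method \cite{Thomson} lowers the variance by averaging over several orthogonal tapers with small leakage. They come from the real symmetric Toeplitz matrix
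\begin{equation}
\label{eq_matrix}
A_{t,n}=\int_{-W}^{W}e^{2\pi i\xi(t-n)}\,d\xi=\frac{\sin 2\pi W(t-n)}{\pi(t-n)},
\qquad 0\leq t,n\leq N-1,
\end{equation}
whose diagonal entries equal $2W$. Let $v^{(0)},\ldots,v^{(N-1)}$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_0\geq\cdots\geq\lambda_{N-1}$. These are the \emph{discrete prolate spheroidal sequences} \cite{SlepianV}, and $U_k(N,W;\xi):=\F v^{(k)}(\xi)$ are the \emph{Slepian functions}. (Other conventions differ by factors of modulus one.) With $K=\lfloor 2NW\rfloor$, the multitaper estimator is $\ST=\frac1K\sum_{k=0}^{K-1}\widehat{S}_{v^{(k)}}$. Its mean is the convolution of $S$ with the \emph{spectral window}
\begin{equation*}
\frac1K\rho_K(N,W;\xi)=\frac1K\sum_{k=0}^{K-1}\abs{U_k(N,W;\xi)}^2.
\end{equation*}
Thomson observed numerically that this window is nearly flat on $[-W,W]$ and nearly zero elsewhere. Abreu and Romero \cite[Theorem 1]{AR15} (see also \cite{AR17}) proved this in the $L^1$ norm, with an error of order $\log N/K$. We give a simpler proof of their theorem, in the following explicit form.

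\begin{theorem}[Spectral leakage estimate]
\label{th_main}
For every integer $N\geq2$ and every $W\in[\frac{1}{2N},\frac12)$, with $K=\lfloor 2NW\rfloor$,
\begin{equation}
\label{eq_L1}
\left\Vert\frac1K\rho_K(N,W;\cdot)-\frac{1}{2W}\mathbf{1}_{[-W,W]}\right\Vert_{L^1(I)}
\leq\frac{3+\frac12\log K}{K}\leq\frac{5\log N}{K}.
\end{equation}
\end{theorem}

The condition $W\geq\frac1{2N}$ only says that $K\geq1$, which is needed for the window to be defined.

As shown in \cite{AR15}, the problem is to bound $\lambda_0+\cdots+\lambda_{K-1}$ from below. There, this is done through a second moment. The traces of a Toeplitz operator and of its square are written as integrals, an approximation lemma for functions of bounded variation gives $\sum_k\lambda_k(1-\lambda_k)=O(\log N)$, and a further argument turns this into a bound on the leading eigenvalues. And\'en and Romero \cite{AnRo} follow the same plan on general domains. The second moment can also be estimated by direct computation \cite{ZW,BBK}. This gives the shortest earlier route known to us, which still requires both traces and the passage back to the leading eigenvalues. A different route is to sum the much finer bounds on individual eigenvalues due to Karnik, Romberg and Davenport \cite[Corollary 2]{KRD21}. The results of \cite{BBK,KRD21} already allow $\log K$ in place of $\log N$, so our contribution is the proof rather than the rate.

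We bypass the second moment and bound the sum of the leading eigenvalues directly, by evaluating the quadratic form of $A$ at $K$ pure frequencies spaced $1/N$ apart. The one lying $j+\frac12$ steps from an edge of the band loses $O(1/(j+\frac12))$ of its energy across that edge, and the logarithm is the resulting harmonic sum. In addition, the separate narrow band and broad band estimates of \cite{AR15} are replaced by a single observation: the two functions in \eqref{eq_L1} have a common minorant of mass almost one.

The ingredients are classical. The reduction to an eigenvalue sum by means of $\rho_K\leq N$ is taken from \cite{AR15}. The comparison with other tapers is Ky Fan's maximum principle \cite{Fan}, and the corresponding optimality of the Slepian tapers is well known; see \cite[Section 2.2]{KRD22}. Landau \cite{Landau} combined equispaced sampling with the min-max principle to locate the index where the eigenvalues cross $1/2$, and \cite{ZW} contains a discrete version. Pure frequencies are compared with Slepian sequences in \cite{FST,ROAST} in order to build fast algorithms, and sinusoidal tapers were proposed as substitutes for them in \cite{RS}. We have not seen Theorem \ref{th_main} derived from such a comparison.

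\section{Proof of the main result}

Throughout, $N$, $W$ and $K$ are as in Theorem \ref{th_main}, so that $1\leq K\leq 2NW<N$. We abbreviate $\rho_K=\rho_K(N,W;\cdot)$.

\subsection{Trigonometric polynomials}
Write $e_\xi=(e^{2\pi i\xi t})_{t=0}^{N-1}\in\mathbb{C}^N$, so that $\F u(\xi)=\ip{u}{e_\xi}$. For a unit vector $u$, the function $\abs{\F u}^2$ has integral $1$ over every interval of length one. This fact and Bessel's inequality give
\begin{equation}
\label{eq_rho}
\int_I\rho_K=K,\qquad 0\leq\rho_K(\xi)\leq\Vert e_\xi\Vert^2=N.
\end{equation}

\subsection{The Toeplitz matrix}
By \eqref{eq_matrix}, the quadratic form of $A$ measures the energy inside the band:
\begin{equation}
\label{eq_form}
\ip{Au}{u}=\int_{-W}^{W}\abs{\F u(\xi)}^2\,d\xi,\qquad u\in\mathbb{C}^N.
\end{equation}
In particular, $\int_{-W}^W\rho_K=\sum_{k=0}^{K-1}\lambda_k$. The next lemma, proved in the Appendix, says that this is nearly all the mass of $\rho_K$.

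\begin{lemma}
\label{lemma_sum}
The $K$ largest eigenvalues of $A$ satisfy
\begin{equation*}
\sum_{k=0}^{K-1}\lambda_k\geq K-\frac{2}{\pi^2}(2+\log K).
\end{equation*}
\end{lemma}

\subsection{Proof of Theorem \ref{th_main}}
Set
\begin{equation*}
p=\frac{\rho_K}{K},\qquad
q=\frac{\mathbf{1}_{[-W,W]}}{2W},\qquad
g=\frac{\rho_K\,\mathbf{1}_{[-W,W]}}{2NW}.
\end{equation*}
Then $g\leq p$ because $K\leq2NW$, and $g\leq q$ by \eqref{eq_rho}. Hence $\abs{p-q}\leq(p-g)+(q-g)$. Both $p$ and $q$ have integral $1$ over $I$, so Lemma \ref{lemma_sum} gives
\begin{equation*}
\Vert p-q\Vert_{L^1(I)}
\leq 2-\frac{1}{NW}\sum_{k=0}^{K-1}\lambda_k
\leq\frac{2NW-K+\frac{2}{\pi^2}(2+\log K)}{NW}
\leq\frac{3+\frac12\log K}{K}.
\end{equation*}
The last step uses $2NW-K<1$, $NW\geq K/2$ and $\pi^2>8$. The second inequality in \eqref{eq_L1} holds because $K\leq N$ and $3\leq\frac92\log2\leq\frac92\log N$. \qed

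\section{Conclusion}

Theorem \ref{th_main} puts explicit constants into the bias estimate of \cite{AR15}. If $S$ is twice continuously differentiable, Taylor's formula gives $\Vert S*q-S\Vert_\infty\leq\frac16W^2\Vert S''\Vert_\infty$. Since $\mathbb{E}\{\ST\}=S*p$, it follows that
\begin{equation*}
\abs{\mathbb{E}\{\ST(\xi)\}-S(\xi)}
\leq\frac{W^2}{6}\Vert S''\Vert_\infty+\frac{3+\frac12\log K}{K}\Vert S\Vert_\infty.
\end{equation*}
The variance of $\ST(\xi)$ is at most $C\Vert S\Vert_\infty^2/K$ for a constant $C$; see \cite{LR} and \cite[Proposition 4.1]{AnRo}. One thus recovers the familiar mean squared error $O(W^4+1/K)$, with a constant depending only on $S$.

The proof also shows how little the flat profile depends on the fine structure of the Slepian functions. The comparison tapers in the Appendix are those of a classical estimator, the periodogram averaged over $K$ adjacent frequencies, and the same argument gives \eqref{eq_L1} for its spectral window. Thomson's window inherits the estimate because its total leakage is no larger.

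\section{Appendix}

\subsection{A variational lemma}
The following is Ky Fan's principle \cite{Fan}, valid for every Hermitian matrix. We include the standard proof.

\begin{lemma}
\label{lemma_fan}
If $u^{(0)},\ldots,u^{(K-1)}\in\mathbb{C}^N$ are orthonormal, then
\begin{equation*}
\sum_{j=0}^{K-1}\ip{Au^{(j)}}{u^{(j)}}\leq\sum_{k=0}^{K-1}\lambda_k.
\end{equation*}
\end{lemma}

\begin{proof}
The numbers $a_k=\sum_j|\ip{u^{(j)}}{v^{(k)}}|^2$, $0\leq k\leq N-1$, lie in $[0,1]$ by Bessel's inequality and add up to $K$ by Parseval's identity. With $\mu=\lambda_{K-1}$, the left-hand side equals
\begin{equation*}
\sum_{k=0}^{N-1}a_k\lambda_k
=K\mu+\sum_{k=0}^{N-1}a_k(\lambda_k-\mu)
\leq K\mu+\sum_{k=0}^{K-1}(\lambda_k-\mu)
=\sum_{k=0}^{K-1}\lambda_k.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Lemma \ref{lemma_sum}}
For $0\leq j\leq K-1$, let
\begin{equation*}
\xi_j=-W+\frac{j+\frac12}{N},\qquad u^{(j)}=\frac{e_{\xi_j}}{\sqrt N}.
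\end{equation*}
Since $K\leq2NW$, the point $\xi_j$ lies in $(-W,W)$, and its distances to the endpoints are $W+\xi_j=(j+\frac12)/N$ and $W-\xi_j\geq(K-j-\frac12)/N$. Summing a geometric progression gives
\begin{equation*}
\abs{\F u^{(j)}(\xi)}^2=\frac{\sin^2N\pi(\xi-\xi_j)}{N\sin^2\pi(\xi-\xi_j)}.
\end{equation*}
This vanishes at $\xi_l$ for $l\neq j$, so the vectors $u^{(j)}$ are orthonormal. The part of the period $[-W,1-W]$ outside the band is $(W,1-W]$. Therefore, by \eqref{eq_form} and the inequality $\cot y\leq1/y$ for $0<y<\pi$,
\begin{align*}
1-\ip{Au^{(j)}}{u^{(j)}}
&\leq\int_W^{1-W}\frac{d\xi}{N\sin^2\pi(\xi-\xi_j)}
=\frac{\cot\pi(W+\xi_j)+\cot\pi(W-\xi_j)}{\pi N}
\\
&\leq\frac{1}{\pi^2}\left(\frac{1}{j+\frac12}+\frac{1}{K-j-\frac12}\right).
\end{align*}
We sum over $j$ and apply Lemma \ref{lemma_fan}:
\begin{equation*}
K-\sum_{k=0}^{K-1}\lambda_k
\leq\frac{2}{\pi^2}\sum_{j=0}^{K-1}\frac{1}{j+\frac12}
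\leq\frac{2}{\pi^2}(2+\log K),
\end{equation*}
because $1/(j+\frac12)\leq\int_j^{j+1}dy/y$ for $j\geq1$, by convexity. \qed

\end{document}
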